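# A Simple Proof of the 1/2-Approximation for Online Matching with Controllable Rewards and Arrival Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Ride-sharing and crowdsourcing platforms set prices and assign resources, and their prices affect who arrives. Hikima, Akagi, Marumo and Kim formulated this problem as OM-CRA, with independent arrivals and known usage durations, and gave a $1/2$-approximation algorithm under a monotone hazard rate assumption. Their argument goes through a non-convex relaxation, a convex reformulation, a primal-dual solver and a randomized matching strategy. We prove the same guarantee, under the same assumption, without solving any relaxation. One backward pass, adapted from Rusmevichientong, Sumida and Topaloglu, gives a value to every resource-time pair using only one-dimensional maximizations. One identity then shows that the resulting deterministic solution earns exactly the sum of these values, and that no solution earns more than twice that sum. In expectation, this solution earns at least as much as that of Hikima et al. on every instance. We also give a short, self-contained proof of the guarantee for their particular solution.

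## 1 Introduction

In online bipartite matching, a platform assigns resources to participants who arrive one at a time. In many services the platform also chooses prices. A higher price makes each match more valuable but makes the participant less likely to come. [Hikima *et al.*, 2022] formulated the joint choice of prices and matching strategy as *Online Matching with Controllable Rewards and Arrival probabilities* (OM-CRA). Their main result is an efficient $1/2$-approximation algorithm for arrival probabilities with a monotone hazard rate (Assumption 1 below).

Their proof has four stages:

1. Bound the optimum by a non-convex program (PA), and show that (PA) has an optimal solution.
2. Transform (PA) into a convex program by an exchange argument.
3. Solve that program by a primal-dual hybrid gradient method.
4. Round the solution with the randomized strategy of [Dickerson *et al.*, 2018], whose analysis is cited and whose parameters are estimated by simulation.

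Later proofs for related models shorten the rounding, but they still solve a relaxation first (Section 2.1).

In this paper, we show that solving and rounding can both be dropped. Call a resource-time pair a *slot*. Going backward in time, we charge each possible match for the later slots that it would block. We choose the resource and price with the largest expected net reward, and credit that amount to the current slot of the chosen resource. Let $\Gamma$ be the total value of all slots. The analysis consists of two observations.

- **Our solution earns exactly $\Gamma$.** If a slot is free, it yields its value as expected net reward. If it is blocked, its value was already included in the reward of the match that blocks it.
- **No solution earns more than $2\Gamma$.** Its expected net rewards total at most $\Gamma$, and the slots that it blocks are worth at most $\Gamma$.

Both are read off from one identity, Eq. (4). The proof uses no induction over system states, no duality theorem, no convex reformulation and no external result.

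The resulting Theorem 3 has the same model, assumption and ratio as the original, and it also holds against the stronger benchmark (PA). Because its algorithm differs from the original one, we also prove the guarantee for the original solution, exactly as Hikima et al. state it (Theorem 4). That short proof streamlines the known rounding argument and is not needed for Theorem 3.

**Notation.** Bold symbols denote vectors, and $\delta(\cdot)$ is the set of edges incident to a node. In a sum over edges, $u$ and $v$ denote the endpoints of $e=(u,v)$.

## 2 Related Works

### 2.1 Online Bipartite Matching

For known, time-varying arrival distributions, the usual route to the ratio $1/2$ is to solve a linear program and round it online [Alaei *et al.*, 2012]. [Dickerson *et al.*, 2018] did this for reusable resources by *attenuation*, which scales each matching probability by the inverse of an availability probability. The idea also appears in [Alaei, 2014]. Short inductive analyses of attenuation are given by [Avadhanula *et al.*, 2023] and, for non-reusable resources with finitely many prices, by [Xu, 2024]. Further algorithms for reusable resources based on linear programs are given by [Sumita *et al.*, 2022; Feng *et al.*, 2022].

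Applied to OM-CRA, these methods still need a solution of (PA) as input. Our algorithm does not.

### 2.2 Backward Recursions and Prices

The closest work is [Rusmevichientong *et al.*, 2020], on assortment optimization with reusable products. They construct a linear approximation of the value function by a backward recursion and obtain half of the optimal online revenue. They also consider static policies and pricing. Algorithm 1 is their recursion adapted to OM-CRA, and we do not claim the recursion as new. Their analysis compares the approximation with the full dynamic program. [Feng *et al.*, 2022] obtain $1/2$ against the linear programming benchmark with a related recursion, which takes the solution of the linear program as input.

Our accounting also has precedents. [Baek and Ma, 2019] price an agent by a backward sum over later conflicting agents, weighted by the solution of an ex-ante relaxation. Splitting reward into charges and surplus is standard in prophet inequalities [Kleinberg and Weinberg, 2012; Feldman *et al.*, 2015]. For deterministic arrivals, the pass resembles the local-ratio method for interval scheduling [Bar-Noy *et al.*, 2001].

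Our contribution is to apply this accounting to slots in OM-CRA, where prices are fixed in advance and durations depend on the edge and the time. A single identity then gives both the exact value of the algorithm and the bound on (PA).

## 3 Problem Formulation

### 3.1 Matching Procedure

We use the model of [Hikima *et al.*, 2022]. A bipartite graph $G=(U,V;E)$ without isolated nodes joins resources $U$ to participants $V$. The times are $T=\{1,\dots,t_{\max}\}$. Each $(e,t)\in E\times T$ has a reward $w_{et}\in\mathbb R$ and a duration $c_{et}\in\{1,\dots,t_{\max}\}$. Each $(v,t)\in V\times T$ has a function $p_{vt}:\mathbb R\to(0,r_{vt})$, where $\sum_{v\in V} r_{vt}=1$.

The platform first fixes prices $\boldsymbol x\in\mathbb R^{V\times T}$, which may be negative. At each time $t$, independently of the past, at most one participant arrives, and it is $v$ with probability $p_{vt}(x_{vt})$. The platform may reject $v$, or match it along an edge $e=(u,v)$ whose resource is available. The *match* $(e,t)$ earns $x_{vt}+w_{et}$, and $u$ next becomes available at time $t+c_{et}$. All resources are available initially.

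A *slot* is a pair $(u,s)\in U\times T$. For $e=(u,v)$, the match $(e,t)$ *blocks* the slots in
$$B(e,t):=\{(u,s): s\in T,\ t<s<t+c_{et}\}.$$
Thus $u$ is available at time $s$ exactly when no earlier match blocks $(u,s)$.

### 3.2 Optimization Problem

Let $\Pi$ be the set of online, possibly randomized, matching strategies. Let $J(\boldsymbol x,\pi)$ be the expected total reward under prices $\boldsymbol x$ and strategy $\pi$. The problem is
$$\text{(OM-CRA)}\qquad \mathrm{OPT}:=\sup_{\boldsymbol x\in\mathbb R^{V\times T},\ \pi\in\Pi}J(\boldsymbol x,\pi).$$
A pair $(\boldsymbol x,\pi)$ is a *$1/2$-approximation solution* if $J(\boldsymbol x,\pi)\ge\frac12\mathrm{OPT}$.

### 3.3 Assumption on $p_{vt}$

We keep the assumption of [Hikima *et al.*, 2022] throughout.

**Assumption 1.** *Each $p_{vt}$ is a differentiable decreasing bijection from $\mathbb R$ onto $(0,r_{vt})$, and its hazard rate $H_{vt}:=-p'_{vt}/p_{vt}$ is non-decreasing.*

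## 4 Proposed Method

### 4.1 The Benchmark

For $\boldsymbol z\in\mathbb R^{E\times T}$, define
$$F(\boldsymbol x,\boldsymbol z):=\sum_{e,t}(x_{vt}+w_{et})z_{et},\qquad L_{us}(\boldsymbol z):=\sum_{(e,t):\,(u,s)\in B(e,t)}z_{et}.$$
The program (PA) maximizes $F(\boldsymbol x,\boldsymbol z)$ over $\boldsymbol x\in\mathbb R^{V\times T}$ and $\boldsymbol z\ge\boldsymbol 0$ subject to
$$\sum_{e\in\delta(v)}z_{et}\le p_{vt}(x_{vt})\qquad\forall v\in V,\ t\in T,\tag{1}$$
$$\sum_{e\in\delta(u)}z_{es}+L_{us}(\boldsymbol z)\le1\qquad\forall u\in U,\ s\in T.\tag{2}$$
We write $\mathrm{OPT}_{\rm PA}$ for its supremum.[^1]

[^1]: Constraint (2) sums over the times $t$ with $0\le s-t<c_{et}$, in agreement with the matching procedure and with the proofs in Section 7 of [Hikima *et al.*, 2022]. The displays in their Section 4 print $\le c_{et}$, which we read as a misprint. With it, (PA) need not be a relaxation, for example when all durations equal $1$.

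The following lemma is the standard observation that matching probabilities are feasible for the relaxation.

**Lemma 1.** *Fix $(\boldsymbol x,\pi)$. Let $y_{et}$ be the probability that the match $(e,t)$ is made, and let $\beta_{us}$ be the probability that $u$ is available at time $s$. Then*
$$J(\boldsymbol x,\pi)=F(\boldsymbol x,\boldsymbol y),\qquad L_{us}(\boldsymbol y)=1-\beta_{us},\tag{3}$$
*and $(\boldsymbol x,\boldsymbol y)$ is feasible for (PA). In particular, $\mathrm{OPT}\le\mathrm{OPT}_{\rm PA}$.*

### 4.2 Backward Pass for OM-CRA

The only optimization that we carry out is the choice of one price at a time.

**Lemma 2.** *Under Assumption 1, for every $a\in\mathbb R$, the function $x\mapsto p_{vt}(x)(x+a)$ has a unique maximizer, and its maximum is positive. The maximizer can be located by bisection on $[-a,\,-a+1/H_{vt}(-a)]$.*

Algorithm 1 computes a value $g_{us}$ for each slot and a charge $b_{et}$ for each match. Line 3 reads only slots later than $t$, whose values are already final.

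**Algorithm 1** (Backward pass)

1. Set $g_{us}\leftarrow0$ for every slot $(u,s)$.
2. **For** $t=t_{\max},\dots,1$:
3. &emsp;Set $b_{et}\leftarrow\sum_{(u,s)\in B(e,t)}g_{us}$ for every $e\in E$.
4. &emsp;**For** $v\in V$:
5. &emsp;&emsp;Let $e_{vt}=(u_{vt},v)$ maximize $w_{et}-b_{et}$ over $e\in\delta(v)$, with maximum $a_{vt}$.
6. &emsp;&emsp;Let $x^\circ_{vt}$ maximize $p_{vt}(x)(x+a_{vt})$ over $x\in\mathbb R$, with maximum $h_{vt}$.
7. &emsp;&emsp;Add $h_{vt}$ to $g_{u_{vt}t}$.

The output is the price vector $\boldsymbol x^\circ$ and the deterministic strategy $\pi^\circ$: *when $v$ arrives at time $t$, match it to $u_{vt}$ if that resource is available, and reject it otherwise.* By line 7, we may define
$$\Gamma:=\sum_{v,t}h_{vt}=\sum_{u,s}g_{us}.$$

**Theorem 3 (Main theorem).** *Under Assumption 1,*
$$J(\boldsymbol x^\circ,\pi^\circ)=\Gamma\ \ge\ \tfrac12\mathrm{OPT}_{\rm PA}\ \ge\ \tfrac12\mathrm{OPT}.$$
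*Hence $(\boldsymbol x^\circ,\pi^\circ)$ is a $1/2$-approximation solution for OM-CRA. It is computed with $O(|E||T|)$ arithmetic operations and $|V||T|$ one-dimensional maximizations.*

Like the original theorem, Theorem 3 is stated for exact maximizers. The remark in Section 6.3 covers inexact ones.

### 4.3 The Solution of Hikima et al.

Given a feasible point $(\boldsymbol x,\boldsymbol z)$ of (PA), the strategy $\mathrm{ADAP}(\boldsymbol x,\boldsymbol z)$ of [Dickerson *et al.*, 2018] acts as follows. When $v$ arrives at time $t$, it selects at most one edge. Each edge $e=(u,v)$ with $u$ available is selected with probability
$$\frac{z_{et}}{2\,p_{vt}(x_{vt})\,\beta_{ut}}.$$
Here $\beta_{ut}$ is the availability probability under this same strategy, and it depends only on the rule at earlier times.

Let $\hat f(\boldsymbol x)$ be the optimal value of the linear program obtained from (PA) by fixing $\boldsymbol x$, and let $\boldsymbol z^*(\boldsymbol x)$ be any optimal solution. Put $\pi^{\rm ADAP}(\boldsymbol x):=\mathrm{ADAP}(\boldsymbol x,\boldsymbol z^*(\boldsymbol x))$. The next two results contain Theorem 1, Theorem 3 and Lemma 2 of [Hikima *et al.*, 2022].

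**Theorem 4.** *For every feasible point $(\boldsymbol x,\boldsymbol z)$ of (PA), the strategy $\mathrm{ADAP}(\boldsymbol x,\boldsymbol z)$ is well defined and earns exactly $\frac12F(\boldsymbol x,\boldsymbol z)$ in expectation. Consequently, for every $\boldsymbol x$,*
$$\tfrac12\hat f(\boldsymbol x)=J(\boldsymbol x,\pi^{\rm ADAP}(\boldsymbol x))\le\sup_{\pi\in\Pi}J(\boldsymbol x,\pi)\le\hat f(\boldsymbol x).$$
*If $\hat{\boldsymbol x}$ is optimal for (PA), then $(\hat{\boldsymbol x},\pi^{\rm ADAP}(\hat{\boldsymbol x}))$ earns $\frac12\mathrm{OPT}_{\rm PA}$ and is a $1/2$-approximation solution for OM-CRA.*

**Proposition 5.** *Under Assumption 1, the supremum of (PA) is attained.*

Together, Theorems 3 and 4 give
$$J(\boldsymbol x^\circ,\pi^\circ)\ \ge\ J(\hat{\boldsymbol x},\pi^{\rm ADAP}(\hat{\boldsymbol x}))$$
on every instance satisfying Assumption 1. Replacing the original algorithm by Algorithm 1 therefore never lowers the expected reward.

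## 5 Conclusion

Under the original hazard rate assumption, the $1/2$-approximation for OM-CRA follows from one backward pass and one identity. The relaxation (PA) serves only as a benchmark, so the convex reformulation, the saddle-point solver and the simulation step are unnecessary. Our comparison with the original algorithm is analytical, and we report no experiments.

## 6 Proof

Sections 6.1–6.3 form the complete proof of the main theorem.

### 6.1 Proof of Lemma 1

The first equation in (3) is linearity of expectation. A resource cannot be matched while it is blocked, so at most one match of a run blocks a given slot. Hence $L_{us}(\boldsymbol y)$ is the probability that $(u,s)$ is blocked, which is the second equation.

At most one match is made at each time. Matching $v$ requires its arrival, which gives (1). Matching $u$ requires its availability, so $\sum_{e\in\delta(u)}y_{es}\le\beta_{us}$, which gives (2). □

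### 6.2 Proof of Lemma 2

Drop the subscripts and put $\varphi(x):=p(x)(x+a)$. The hazard rate $H$ is non-negative and non-decreasing. If it vanished at a point, $p$ would be constant to the left of that point, contradicting injectivity. So $H>0$.

We have
$$\varphi'(x)=p(x)\bigl(1-(x+a)H(x)\bigr).$$
The product $(x+a)H(x)$ is non-positive for $x\le-a$, is strictly increasing for $x\ge-a$, and is at least $1$ at $x=-a+1/H(-a)$. Thus $\varphi'$ changes sign exactly once, from positive to negative, and it does so in the stated interval. The maximum is positive because $\varphi(x)>0$ for $x>-a$. □

### 6.3 Proof of Theorem 3

By line 3 and an exchange of sums, $\sum_{e,t}b_{et}z_{et}=\sum_{u,s}g_{us}L_{us}(\boldsymbol z)$. Therefore, for all $\boldsymbol x$ and $\boldsymbol z$,
$$F(\boldsymbol x,\boldsymbol z)=\sum_{e,t}(x_{vt}+w_{et}-b_{et})\,z_{et}\ +\ \sum_{u,s}g_{us}\,L_{us}(\boldsymbol z).\tag{4}$$

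**Every feasible point has value at most $2\Gamma$.** Let $(\boldsymbol x,\boldsymbol z)$ be feasible for (PA). By line 5, constraint (1), line 6 and $h_{vt}>0$,
$$\sum_{e\in\delta(v)}(x_{vt}+w_{et}-b_{et})z_{et}\ \le\ \max\{0,\,x_{vt}+a_{vt}\}\,p_{vt}(x_{vt})\ \le\ h_{vt}.$$
So the first sum in (4) is at most $\Gamma$. So is the second, since $g_{us}\ge0$ and $L_{us}(\boldsymbol z)\le1$ by (2). With Lemma 1, this gives $\mathrm{OPT}\le\mathrm{OPT}_{\rm PA}\le2\Gamma$.

**The algorithm earns $\Gamma$.** Let $\boldsymbol y$ and $\boldsymbol\beta$ be as in Lemma 1 for $(\boldsymbol x^\circ,\pi^\circ)$. The arrival at time $t$ is independent of which resources are then available. Hence $y_{et}=p_{vt}(x^\circ_{vt})\beta_{u_{vt}t}$ for $e=e_{vt}$, and $y_{et}=0$ for all other $e\in\delta(v)$. By lines 5–7, the first sum in (4) at $(\boldsymbol x^\circ,\boldsymbol y)$ equals
$$\sum_{v,t}h_{vt}\beta_{u_{vt}t}=\sum_{u,s}g_{us}\beta_{us}.$$
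Now (3) and (4) give
$$J(\boldsymbol x^\circ,\pi^\circ)=\sum_{u,s}g_{us}\beta_{us}+\sum_{u,s}g_{us}(1-\beta_{us})=\Gamma.$$

**Running time.** Maintain the suffix sums of $g_{us}$ over $s$ for each $u$. Each $b_{et}$ is then a difference of two stored numbers. Since $|U|,|V|\le|E|$, each time step takes $O(|E|)$ operations apart from line 6. □

*Remark.* Suppose that line 6 returns a price attaining at least a fraction $1-\varepsilon$ of the maximum, where $0\le\varepsilon<1$, and that $h_{vt}$ records the value actually attained. The algorithm still earns exactly $\Gamma$, and the upper bound becomes $\Gamma/(1-\varepsilon)+\Gamma$. The ratio is then at least $(1-\varepsilon)/(2-\varepsilon)$.

### 6.4 Proof of Theorem 4

This is the attenuation argument of [Alaei, 2014; Dickerson *et al.*, 2018], with the familiar device of truncation in place of their induction.

Run the rule with $\max\{\beta_{ut},\frac12\}$ in the denominator instead of $\beta_{ut}$. By (1), the selection probabilities sum to at most $1$, so this is a valid strategy. Since arrivals are independent of the past, its matching probabilities are
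$$y_{et}=\frac{z_{et}}2\cdot\frac{\beta_{ut}}{\max\{\beta_{ut},\frac12\}}\le\frac{z_{et}}2.$$
By (3) and (2),
$$\beta_{ut}=1-L_{ut}(\boldsymbol y)\ge1-\tfrac12L_{ut}(\boldsymbol z)\ge\tfrac12.$$
The truncation therefore never has any effect. The strategy is $\mathrm{ADAP}(\boldsymbol x,\boldsymbol z)$, we have $\boldsymbol y=\boldsymbol z/2$, and the expected reward is $\frac12F(\boldsymbol x,\boldsymbol z)$.

The remaining claims follow by taking $\boldsymbol z=\boldsymbol z^*(\boldsymbol x)$ and applying Lemma 1, since $\hat f(\hat{\boldsymbol x})=\mathrm{OPT}_{\rm PA}\ge\mathrm{OPT}$. □

### 6.5 Proof of Proposition 5

We confine the prices to a compact box by a variant of the perturbation in Section 7.4 of [Hikima *et al.*, 2022]. By Theorem 3, $M:=\mathrm{OPT}_{\rm PA}$ is finite.

Fix $(v,t)$, and let $e^*\in\delta(v)$ maximize $w_{et}$. Put $\rho:=M+1-w_{e^*t}$ and $\eta:=p_{vt}(\rho)\in(0,1)$. Since $H_{vt}$ is positive and non-decreasing, $p_{vt}(x)$ decays at least exponentially as $x\to\infty$. Hence there is a compact interval $I_{vt}\ni\rho$ outside which $p_{vt}(x)\max\{0,x+w_{e^*t}\}<\eta$.

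Let $(\boldsymbol x,\boldsymbol z)$ be feasible with $x_{vt}\notin I_{vt}$. By (1), the terms of $(v,t)$ contribute less than $\eta$ to $F$. Setting $z_{et}=0$ for all $e\in\delta(v)$ therefore leaves a feasible point whose value $F_0$ satisfies $F(\boldsymbol x,\boldsymbol z)-\eta<F_0\le M$.

Now multiply this new $\boldsymbol z$ by $1-\eta$, and then set $x_{vt}=\rho$ and $z_{e^*t}=\eta$. Constraints (1) and (2) still hold, and the value becomes
$$(1-\eta)F_0+\eta(M+1)\ \ge\ F_0+\eta\ >\ F(\boldsymbol x,\boldsymbol z).$$
No other price has changed. Treating each $(v,t)$ in turn, we may restrict (PA) to $\boldsymbol x\in\prod_{v,t}I_{vt}$. The restricted feasible set is non-empty and compact, and $F$ is continuous, so the supremum is attained. □

## References

[Alaei, 2014] Saeed Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing*, 43(2):930–972, 2014.

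[Alaei *et al.*, 2012] Saeed Alaei, MohammadTaghi Hajiaghayi, and Vahid Liaghat. Online prophet-inequality matching with applications to ad allocation. In *EC*, pages 18–35, 2012.

[Avadhanula *et al.*, 2023] Vashist Avadhanula, Andrea Celli, Riccardo Colini-Baldeschi, Stefano Leonardi, and Matteo Russo. Fully dynamic online selection through online contention resolution schemes. arXiv:2301.03099, 2023.

[Baek and Ma, 2019] Jackie Baek and Will Ma. Prophet inequalities on the intersection of a matroid and a graph. In *SAGT*, 2019. arXiv:1906.04899.

[Bar-Noy *et al.*, 2001] Amotz Bar-Noy, Reuven Bar-Yehuda, Ari Freund, Joseph Naor, and Baruch Schieber. A unified approach to approximating resource allocation and scheduling. *Journal of the ACM*, 48(5):1069–1090, 2001.

[Dickerson *et al.*, 2018] John Dickerson, Karthik Sankararaman, Aravind Srinivasan, and Pan Xu. Allocation problems in ride-sharing platforms: Online matching with offline reusable resources. In *AAAI*, pages 1007–1014, 2018.

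[Feldman *et al.*, 2015] Michal Feldman, Nick Gravin, and Brendan Lucier. Combinatorial auctions via posted prices. In *SODA*, 2015.

[Feng *et al.*, 2022] Yiding Feng, Rad Niazadeh, and Amin Saberi. Near-optimal Bayesian online assortment of reusable resources. In *EC*, 2022. Full version: arXiv:2512.06997.

[Hikima *et al.*, 2022] Yuya Hikima, Yasunori Akagi, Naoki Marumo, and Hideaki Kim. Online matching with controllable rewards and arrival probabilities. In *IJCAI*, pages 1825–1833, 2022.

[Kleinberg and Weinberg, 2012] Robert Kleinberg and S. Matthew Weinberg. Matroid prophet inequalities. In *STOC*, 2012.

[Rusmevichientong *et al.*, 2020] Paat Rusmevichientong, Mika Sumida, and Huseyin Topaloglu. Dynamic assortment optimization for reusable products with random usage durations. *Management Science*, 66(7):2820–2844, 2020.

[Sumita *et al.*, 2022] Hanna Sumita, Shinji Ito, Kei Takemura, Daisuke Hatano, Takuro Fukunaga, Naonori Kakimura, and Ken-ichi Kawarabayashi. Online task assignment problems with reusable resources. arXiv:2203.07605, 2022.

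[Xu, 2024] Pan Xu. Tight competitive and variance analyses of matching policies in gig platforms. arXiv:2401.13842, 2024.
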